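# Consistent and Robust Differentiators for Noisy Sampled Signals: Best Worst-Case Accuracy, and Nonexistence at Higher Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies causal differentiators for signals sampled with period $T$, given bounds $N\ge0$ on the noise and $L>0$ on the second derivative. A differentiator is called consistent if its estimate is always a value that the derivative can have in view of the samples. It is called robust if small changes of the samples cause small changes of the estimate, uniformly in time. It is shown that consistency, robustness and optimal worst-case accuracy cannot be combined, although any two of them can. The best worst-case accuracy of consistent robust differentiators is determined exactly, and lies between $4/3$ and $2$ times the unconstrained optimum. It is attained by a differentiator, defined through nonconvex optimization, that is Lipschitz in the samples with constant $10/T$. No smaller number than $10$ works for all noise bounds. If the bound $L$ applies to a derivative of order three or higher instead, then no consistent differentiator is robust.

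## I. Introduction

Real-time differentiation of a noisy signal is usually judged by two criteria. One is the worst-case error under given bounds on the noise and on a higher derivative [1], [2]. The other is robustness, meaning that uniformly small changes of the input produce uniformly small changes of the output [3].

For sampled signals with bounded second derivative, Haimovich, Seeber, Aldana-López and Gómez-Gutiérrez [1] posed the problem of finding all derivative values that the samples allow. They enclosed these values by two linear programs and proved that the midpoint of the enclosure has the best possible worst-case accuracy. They also observed that their constraints are only a relaxation [1, Remark 1]. The estimate may therefore be a value that the samples rule out, and it is natural to ask whether this can be repaired without losing anything.

Existing results suggest that it can. In optimal recovery and set-membership estimation [4], [5], the midpoint of the exact interval is the standard optimal estimate, and it is always a possible value. Estimates with the latter property are called interpolatory there, and consistent here. In continuous time, Seeber and Haimovich [6] showed that exact differentiators have worst-case error at least $2\sqrt{2NL}$, and that a robust one attains this bound. Subsequent work added a Lipschitz continuous output [7], and obtained optimal exact differentiators of every order with a strong form of robustness [8]. In these results, robustness costs no accuracy.

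The present paper shows that the situation is different for consistent estimates from samples. An arbitrarily small change in two old samples can move an endpoint of the exact interval by a fixed amount. This amount is computed, and it turns out to be the best worst-case accuracy of consistent robust differentiators. For $N\ge LT^2/6$, it is given by the optimal accuracy formula of [1] with $L$ replaced by $2L$.

Consistent robust differentiators nevertheless exist, because the intervals belonging to two nearby sample sequences always nearly intersect. This last property is shown to fail when the bounded derivative has order three or higher. Finally, the linear programming differentiator of [1] is shown to be robust, owing to the slack in its constraints.

The proofs use two classical ideas: the alternating perfect spline structure of extremal functions [9], [10], and McShane's formula for Lipschitz envelopes [11].

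**Notation:** $\mathbb N$ denotes the positive integers, $\|\cdot\|$ the maximum norm, and $a_+=\max\{a,0\}$. Statements about the highest derivative of a function hold almost everywhere. A function on an interval is *unimodal* if it is first nondecreasing and then nonincreasing, where either part may be absent.

## II. Problem Statement and Formulation

### A. Possible values for the derivative

Fix $L>0$, $T>0$ and $N\ge0$. A *signal* is a function $f$ with Lipschitz continuous derivative and
$$|f''|\le L. \tag{1}$$
For $k\in\mathbb N$, a signal *explains* the measurements $\mathbf m=(m_0,\dots,m_k)$ if
$$|f(jT)-m_j|\le N,\qquad j=0,\dots,k.$$
Let $\mathcal M_k$ be the set of vectors explained by some signal. For $\mathbf m\in\mathcal M_k$, the possible values of the current derivative form the set
$$\mathcal F_k(\mathbf m)=\{f'(kT): f\text{ explains }\mathbf m\}=[\underline F_k(\mathbf m),\overline F_k(\mathbf m)].$$
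This is a compact interval, by convexity and the Arzelà–Ascoli theorem.

A *differentiator* is a sequence of maps $y_k:\mathcal M_k\to\mathbb R$. Its worst-case error at step $k$ is
$$E_k=\sup\{|y_k(\mathbf m)-v|:\mathbf m\in\mathcal M_k,\ v\in\mathcal F_k(\mathbf m)\}.$$
By [1, Theorem 1], and by [6] for $N=0$, the least possible value of $E_k$ is
$$\bar h_k=\min_{\ell\in\{1,\dots,k\}}\Big(\frac{LT\ell}{2}+\frac{2N}{T\ell}\Big). \tag{2}$$
Let $K$ be the least minimizer of the bracket over $\mathbb N$, and put $\bar h=\bar h_K$. A differentiator is *optimal* if $\limsup_k E_k=\bar h$. By Taylor's formula, $E_k=\bar h_k$ holds for the finite difference (cf. [6, Section 4])
$$d_k(\mathbf m)=\frac{m_k-m_{k-\underline k}}{\underline kT},\qquad \underline k=\min\{k,K\}. \tag{3}$$

### B. Problem statement

**Definition 1.** A differentiator is

a) *consistent* if $y_k(\mathbf m)\in\mathcal F_k(\mathbf m)$ for all $k$ and all $\mathbf m\in\mathcal M_k$;

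b) *weakly consistent* if this holds whenever $\mathcal F_k(\mathbf m)$ is a single point;

c) *robust* if, for every infinite sequence $m_0,m_1,\dots$ with truncations $\mathbf m_k\in\mathcal M_k$,
$$\lim_{\varepsilon\to0^+}\ \sup\{|y_k(\tilde{\mathbf m})-y_k(\mathbf m_k)|: k\in\mathbb N,\ \tilde{\mathbf m}\in\mathcal M_k,\ \|\tilde{\mathbf m}-\mathbf m_k\|\le\varepsilon\}=0.$$

Its *gain* is the least Lipschitz constant, possibly infinite, common to all the maps $y_k$.

Weak consistency only asks for the true derivative when the samples determine it. Robustness is Levant's continuity requirement [3], imposed at each admissible sample sequence. The perturbed samples must also be admissible, so no violation of the bounds $L$ and $N$ is involved. Finite gain implies robustness.

**Problem 1.** Decide whether consistent robust differentiators exist and, if so, find their best worst-case accuracy.

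## III. Main Results

### A. Derivation of the proposed differentiator

The obvious way to make (3) consistent is to project it onto $\mathcal F_k(\mathbf m)$. The result is still optimal, but Theorem 1 below shows that it is not robust. The endpoints are therefore first replaced by their Lipschitz envelopes
$$\begin{aligned}
\underline y_k(\mathbf m)&=\sup_{\tilde{\mathbf m}\in\mathcal M_k}\Big\{\underline F_k(\tilde{\mathbf m})-\frac{10}{T}\|\mathbf m-\tilde{\mathbf m}\|\Big\},\\
\overline y_k(\mathbf m)&=\inf_{\tilde{\mathbf m}\in\mathcal M_k}\Big\{\overline F_k(\tilde{\mathbf m})+\frac{10}{T}\|\mathbf m-\tilde{\mathbf m}\|\Big\}.
\end{aligned}\tag{4}$$
This moves both endpoints inward, and the main difficulty is to prove that they never cross. The proposed differentiator is
$$y_k^*(\mathbf m)=\max\big\{\underline y_k(\mathbf m),\ \min\{d_k(\mathbf m),\overline y_k(\mathbf m)\}\big\}. \tag{5}$$

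### B. Worst-case accuracy and gain

Let $\nu=N/(LT^2)$ and define
$$H=\begin{cases}
LT\max\{1,\ 2\sqrt{6\nu}-4\nu\}, & \nu<1/6,\\[4pt]
\displaystyle\min_{\ell\in\mathbb N}\Big(LT\ell+\frac{2N}{T\ell}\Big), & \nu\ge1/6.
\end{cases}\tag{6}$$
This is a continuous function of $N$.

**Theorem 1.** *For all $L,T>0$ and $N\ge0$, the following statements hold.*

*a) Every robust and weakly consistent differentiator satisfies $\limsup_k E_k\ge H$.*

*b) The differentiator (5) is consistent, has gain at most $10/T$, and satisfies $E_k\le\max\{\bar h_k,H\}$ for all $k$.*

*c) Every consistent differentiator has gain at least $10/\big(T(1+16\nu)\big)$.*

*d) $\frac43\bar h\le H\le2\bar h$.*

Items a), b) and d) solve Problem 1: the best accuracy is $H$, and (5) guarantees it for all $k\ge K$. Since $H>\bar h$, no differentiator is consistent, robust and optimal. In particular, the midpoint of the exact interval is not robust for any parameter values.

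The ratio $H/\bar h$ equals $2$ at $\nu=0$ and $4/3$ at $\nu=1/2$, and it tends to $\sqrt2$ as $\nu\to\infty$. Item c) shows that $10/T$ is the least possible gain for $N=0$, and hence the least bound valid for all $N$.

**Remark 1.** For $N>0$ and $T\to0$, $H$ tends to the bound $2\sqrt{2NL}$ of [6], but the cause is different. In [6], exactness alone forces the larger error. Here, neither consistency nor robustness costs anything by itself.

### C. Higher differentiation orders

Now let signals have a Lipschitz continuous derivative of order $n-1$, and replace (1) by $|f^{(n)}|\le L$. Define $\mathcal M_k$ accordingly, and let $\mathcal F^i_k(\mathbf m)$ be the set of possible values of $f^{(i)}(kT)$. Definition 1 applies to estimates of $f^{(i)}$, with $\mathcal F_k^i$ in place of $\mathcal F_k$.

**Theorem 2.** *Let $n\ge3$, $1\le i\le n-1$, $L,T>0$ and $N\ge0$. There exist $c>0$ and an infinite sequence with truncations $\mathbf m_k\in\mathcal M_k$ such that, for every $\varepsilon>0$, some $k$ and $\tilde{\mathbf m}\in\mathcal M_k$ satisfy*
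$$\|\tilde{\mathbf m}-\mathbf m_k\|\le\varepsilon,\qquad \operatorname{dist}\big(\mathcal F_k^i(\mathbf m_k),\mathcal F_k^i(\tilde{\mathbf m})\big)\ge c,$$
*where $\operatorname{dist}$ is the least distance between points of the two sets. Consequently, no consistent differentiator for $f^{(i)}$ is robust.*

## IV. Proof of Theorem 1

Replacing $f(t)$ by $f(Tt)/(LT^2)$ reduces the proof to $L=T=1$ and $N=\nu$, which is assumed throughout this section. The extremal signals are described first. Comparing two of them gives item b). Items a) and c) follow from explicit constructions, and item d) is checked in the Appendix.

### A. Extremal signals

**Lemma 1.** *Suppose that some signal $g$ satisfies $|g(j)-m_j|<N$ for $j=0,\dots,k$. Let $f$ explain $\mathbf m$ with $f'(k)=\underline F_k(\mathbf m)$. Then there are $r\ge1$, integers $s_0>\dots>s_r\ge0$, and reals $\xi_i$ with*
$$k=\xi_0\ge s_0\ge\xi_1\ge s_1\ge\dots\ge\xi_r=s_r,$$
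*such that*
$$f(s_i)=m_{s_i}-(-1)^iN\quad(0\le i\le r),\qquad f''=-(-1)^i\text{ on }(\xi_{i+1},\xi_i)\quad(0\le i<r).$$

*Proof.* The signal $f$ minimizes a linear functional over the convex set of signals, subject to finitely many affine inequalities that can be satisfied strictly. By the Lagrange multiplier theorem [12, Section 8.3], there are reals $c_j$ such that $f$ minimizes
$$J(g)=g'(k)-\sum_{j=0}^k c_jg(j)$$
over all signals. Moreover, $c_j>0$ implies $f(j)=m_j-N$, and $c_j<0$ implies $f(j)=m_j+N$.

Since $J$ is bounded below, it vanishes on affine functions. Taylor's formula then gives
$$J(g)=\int_0^k\psi g''\,dt,\qquad \psi(t)=1-\sum_{j=0}^k c_j(j-t)_+ .$$
The function $\psi$ is piecewise linear, equals $0$ for $t\le0$ and $1$ for $t\ge k$, and its slope drops by $c_j$ at $j$. Minimality implies $f''=-\operatorname{sign}\psi$ wherever $\psi\ne0$.

Let $a$ be the last zero of $\psi$, and let $s_0$ be the first maximizer of $\psi$ on $[a,k]$. The slope drops there, so $s_0$ is an integer with $c_{s_0}>0$.

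Suppose that $s_i$ and $\xi_i$ have been defined, with $\phi=(-1)^i\psi$ positive at $s_i$ and on $(s_i,\xi_i)$. Let $\xi$ be the last zero of $\phi$ before $s_i$. There are two cases.

- If the slope of $\phi$ increases at some integer $s\in[\xi,s_i)$, set $s_{i+1}=\xi_{i+1}=s$ and $r=i+1$, and stop.
- Otherwise, $\phi$ has positive slope on both sides of $\xi$. Then $\xi$ is the right endpoint of a maximal interval on which $\phi<0$. Set $\xi_{i+1}=\xi$, and let $s_{i+1}$ be the first minimizer of $\phi$ on that interval.

In both cases, $s_{i+1}$ is an integer in $[0,s_i)$ with $(-1)^{i+1}c_{s_{i+1}}>0$, and $\phi>0$ on $(\xi_{i+1},\xi_i)$. The procedure therefore terminates with the stated properties. ∎

### B. Intervals for nearby measurements

**Lemma 2.** *Let $\mathbf m,\tilde{\mathbf m}\in\mathcal M_k$ and $\varepsilon=\|\mathbf m-\tilde{\mathbf m}\|$. Then*

*a) $\underline F_k(\mathbf m)-\overline F_k(\tilde{\mathbf m})\le10\varepsilon$;*

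*b) $|\underline F_k(\mathbf m)-\underline F_k(\tilde{\mathbf m})|\le H+6\varepsilon$, and likewise for $\overline F_k$.*

*Proof.* The case $\varepsilon=0$ is trivial, so let $\varepsilon>0$. If $N$ is replaced by $N+\delta$ with $\delta>0$, both vectors satisfy the hypothesis of Lemma 1. As $\delta\to0$ with $k$ fixed, the interval endpoints converge to the original ones by the Arzelà–Ascoli theorem, and $H$ converges by continuity. The hypothesis of Lemma 1 may thus be assumed for both vectors. Let $f,r,s_i,\xi_i$ be as in that lemma for $\mathbf m$.

a) Let $g$ explain $\tilde{\mathbf m}$ with $g'(k)=\overline F_k(\tilde{\mathbf m})$. Applying Lemma 1 to $-g$ and $-\tilde{\mathbf m}$ gives $\tilde r,\tilde s_i,\tilde\xi_i$. For $i\le\min\{r,\tilde r\}$, put
$$t_i=\max\{s_i,\tilde s_i\},\qquad \mu_i=\min\{\xi_i,\tilde\xi_i\}.$$
The difference $e=f-g$ satisfies $|e''|\le2$. At $t_i$, one of the two signals attains its noise bound with the sign given by Lemma 1, and the other respects its own bound. Hence
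$$(-1)^ie(t_i)\le\varepsilon. \tag{7}$$
Furthermore, $(-1)^ie''\le0$ on each of $(\xi_{i+1},\xi_i)$ and $(\tilde\xi_{i+1},\tilde\xi_i)$, and $(-1)^ie''=-2$ on their intersection.

Call $D>0$ a *barrier* if
$$\min\{\ell,D\}\,|D-\ell|>2\varepsilon\qquad\text{for all }\ell\in\mathbb N. \tag{8}$$
We claim that $e'(k)<D$ for every barrier $D$. Suppose that $e'(k)\ge D$. It will be shown by induction that
$$i<\min\{r,\tilde r\},\qquad t_i\le\mu_i,\qquad(-1)^ie'(t_i)\ge D \tag{9}$$
for every $i\ge0$, which is impossible.

For $i=0$, (9) holds because $e$ is concave on $[t_0,k]$. Assume (9) for some $i$. Take $i$ even; for odd $i$, replace $e$ by $-e$. Put
$$\ell=t_i-t_{i+1}\in\mathbb N,\qquad \Delta=e(t_i)-e(t_{i+1}).$$
By (7), $\Delta\le2\varepsilon$. From $e'(t_i)\ge D$ and $e''\le2$, also $\Delta\ge\ell(D-\ell)$. Thus (8) excludes $\ell\le D$, and then yields
$$\ell>D,\qquad \Delta<D(\ell-D). \tag{10}$$

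Since $t_i\le\mu_i$, the interval $[\mu_{i+1},t_i]$ lies in $[\xi_{i+1},\xi_i]$ or in $[\tilde\xi_{i+1},\tilde\xi_i]$. So $e$ is concave there, and $e'\ge D$ there. If $t_{i+1}\ge\mu_{i+1}$, then $\Delta\ge D\ell$, contrary to (10). Therefore $t_{i+1}<\mu_{i+1}$. Because $\xi_r=s_r$ and $\tilde\xi_{\tilde r}=\tilde s_{\tilde r}$, this implies $i+1<\min\{r,\tilde r\}$.

It follows that $e''=2$ on $(t_{i+1},\mu_{i+1})$. If $e'(t_{i+1})\ge-D$, then
$$\Delta\ge\int_0^\ell\min\{2\tau-D,\,D\}\,d\tau=D(\ell-D),$$
again contrary to (10). This proves (9) for $i+1$, and hence the claim.

It remains to find barriers. If $\varepsilon<1/8$, then $D=4\varepsilon$ is one, because $D(1-D)>2\varepsilon$.

If $\varepsilon\ge1/8$, let $p=\lfloor4\varepsilon\rfloor+1$, so that $4\varepsilon<p\le8\varepsilon$. Take $D=p+x$ with $2\varepsilon/p<x\le1/2$. For $\ell\le p$,
$$\ell(D-\ell)=px+(p-\ell)(\ell-x)\ge px,$$
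and for $\ell>p$ one has $D(\ell-D)\ge p(1-x)\ge px$. As $px>2\varepsilon$, $D$ is a barrier. Letting $x$ decrease to $2\varepsilon/p$ gives $e'(k)\le p+2\varepsilon/p\le10\varepsilon$.

b) Now let $g$ be any signal explaining $\tilde{\mathbf m}$, and put $e=f-g$ and $D=e'(s_0)$. Since $e$ is concave on $[s_0,k]$, one has $e'(k)\le D$. By exchanging the two vectors and changing signs, it suffices to prove $D\le H+6\varepsilon$.

One has $e(s_0)\le\varepsilon$, $e(s_1)\ge-\varepsilon$, and $|e(j)|\le2N+\varepsilon$ for all $j$. From $e''\le2$,
$$D\le\ell+\frac{e(s_0)-e(s_0-\ell)}{\ell},\qquad \ell=1,\dots,s_0. \tag{11}$$
If $s_0-s_1\le H$, then $\ell=s_0-s_1$ gives $D\le H+2\varepsilon$. So assume $s_0-s_1>H$. If $N\ge1/6$, a minimizer $\ell$ in (6) satisfies $\ell\le H<s_0$, and (11) again gives $D\le H+2\varepsilon$.

Finally, let $N<1/6$. Then $s_0-s_1\ge2$. The number $v=e(s_0-1)-e(s_0-2)$ satisfies $|v|\le4N+2\varepsilon\le H+2\varepsilon$, so one may assume $D>v$. By Lemma 1, $e'$ is unimodal on $[s_1,s_0]$. It takes the value $v$ in $(s_0-2,s_0-1)$, and therefore $e'\ge v$ on $[s_0-1,s_0]$. Using also $e'(s_0-\tau)\ge D-2\tau$ gives, for $0<\theta\le1$,
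$$2N+2\varepsilon\ge e(s_0)-e(s_0-1)\ge(1-\theta)v+\theta D-\theta^2 .$$
Consequently,
$$D\le\theta+\frac{6N}{\theta}-4N+\Big(\frac4\theta-2\Big)\varepsilon .$$
Choose $\theta=\max\{1/2,\sqrt{6N}\}$. For $N\ge1/24$, the right side is at most $2\sqrt{6N}-4N+6\varepsilon$. For $N<1/24$, it equals $1/2+8N+6\varepsilon<1+6\varepsilon$. ∎

*Proof of Theorem 1b).* Lemma 2a) and the triangle inequality show that every term of the supremum in (4) is at most every term of the infimum. Taking $\tilde{\mathbf m}=\mathbf m$ as well gives
$$\underline F_k\le\underline y_k\le\overline y_k\le\overline F_k .$$
Thus (5) is consistent. The maps $\underline y_k$, $\overline y_k$ and $d_k$ have Lipschitz constant at most $10$, and so does $y_k^*$.

For $v\in\mathcal F_k(\mathbf m)$, Lemma 2b) gives
$$\underline y_k(\mathbf m)\le\underline F_k(\mathbf m)+H\le v+H,\qquad \overline y_k(\mathbf m)\ge\overline F_k(\mathbf m)-H\ge v-H.$$
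Together with $|d_k(\mathbf m)-v|\le\bar h_k$, this yields $|y_k^*(\mathbf m)-v|\le\max\{\bar h_k,H\}$. ∎

### C. The lower bound on the accuracy

The next lemma provides measurements that determine the signal. It is stated for every order $n\ge2$, for later use.

**Lemma 3.** *Let $f^{(n)}=\sigma_j\in\{-1,1\}$ on $(j-1,j)$, with $\sigma_1=\dots=\sigma_n=1$. Put $\alpha_j=(-1)^{n-j}$ for $j<n$ and $\alpha_j=\sigma_j$ for $j\ge n$. If $k\ge n$, then every $g$ with $|g^{(n)}|\le1$ that explains*
$$m_j=f(j)+\alpha_jN,\qquad j=0,\dots,k, \tag{12}$$
*coincides with $f$ on $[0,k]$.*

*Proof.* The function $u=g-f$ satisfies $\alpha_ju(j)\ge0$, and $\sigma_ju^{(n)}\le0$ on $(j-1,j)$. In the identity
$$\sum_{j=0}^n\binom nj(-1)^{n-j}u(j)=\int_{[0,1]^n}u^{(n)}(\tau_1+\dots+\tau_n)\,d\tau,$$
every term on the left is nonnegative and the integrand is nonpositive. So all of them vanish. On $[0,n]$, $u$ is then a polynomial of degree below $n$ with $n+1$ zeros, and hence zero.

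If $u=0$ on $[0,j-1]$ for some $j>n$, then
$$0\le\sigma_ju(j)=\int_{j-1}^j\frac{(j-t)^{n-1}}{(n-1)!}\,\sigma_ju^{(n)}(t)\,dt$$
forces $u=0$ on $[j-1,j]$ as well. ∎

Return to $n=2$. A *pulse* of length $p\in\mathbb N$ with signs $\omega_1,\dots,\omega_p\in\{-1,1\}$ is a function $q$ on $[0,p]$ with Lipschitz continuous derivative such that
$$q(0)=q(p)=0,\qquad 0<|q'(0)|<|q'(p)|,$$
$$\omega_jq''\in[-2,0]\text{ on }(j-1,j),\qquad \omega_jq(j)\in[0,2N],\qquad j=1,\dots,p.$$
Its *strength* is $|q'(p)|$.

**Lemma 4.** *The supremum of the strengths of all pulses is at least $H$.*

*Proof.* Two families are constructed, both in reversed time, $Q(\tau)=q(p-\tau)$.

*First family.* Let $D>0$ be a noninteger with $D\notin(1,3/2)$ and $D\le\ell+2N/\ell$ for all $\ell\in\mathbb N$. Take all signs equal to $1$, and put
$$p=\lceil D\rceil,\qquad\theta=p-\sqrt{p(p-D)},\qquad Q(\tau)=D\tau-\tau^2+(\tau-\theta)_+^2 .$$
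Then $0<\theta<p$ and $D=2\theta-\theta^2/p$. Hence $Q(p)=0$ and $0<|Q'(p)|=\theta^2/p<D=Q'(0)$. By concavity, $Q\ge0$.

It remains to bound $Q$ at the integers. The inequality $p(p-D)\le\lceil p/2\rceil^2$ holds for $p\neq2$ because $p-D<1$, and for $p=2$ because $D\ge3/2$. Thus $\theta\ge\lfloor p/2\rfloor$, and
$$Q(\ell)=D\ell-\ell^2\le2N\qquad\text{for integers }0\le\ell\le p/2 .$$
Since $Q''$ is nondecreasing, $Q(\tau)-Q(p-\tau)$ is concave on $[0,p/2]$. It vanishes at both ends, so $Q(p-\ell)\le Q(\ell)\le2N$ for the same $\ell$.

This gives a pulse of strength $D$. For every $N$, the strengths in this family approach $1$. For $N\ge1/4$ one has $H\ge3/2$, and they approach or attain $H$.

*Second family.* Let $0<N<1/4$ with $N\neq1/6$, and put
$$\theta=\min\{1,\sqrt{6N}\},\qquad D=2\theta-\theta^2+2N .$$
Then $4N<\theta^2\le6N$ and $0<2\theta^2-6N<1$. Define $\beta\in(0,1)$ by $2\beta-\beta^2=2\theta^2-6N$. Take $p=3$, signs $(-1,1,1)$, and
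$$Q(\tau)=D\tau-\tau^2+(\tau-\theta)_+^2+(\tau-2)_+^2-(\tau-2-\beta)_+^2 .$$
The conditions on $q''$ hold, and direct evaluation gives
$$Q(1)=2N,\qquad Q(2)=4N-\theta^2\in[-2N,0),\qquad Q(3)=0 .$$
Convexity on $[2,3]$ implies $Q'(3)>0$. Also $Q'(3)=D-2\theta+2\beta<D$, since $\beta<2\beta-\beta^2\le\theta^2\le\theta$.

So $q$ is a pulse. Its strength is $2\sqrt{6N}-4N$ for $N<1/6$, and $1+2N=H$ for $1/6<N<1/4$. Finally, a pulse remains a pulse when $N$ is increased, which covers $N=1/6$ by continuity of $H$. ∎

*Proof of Theorem 1a).* Fix a pulse $q$ of strength $D$ and put $\rho=q'(0)/q'(p)$, so that $0<|\rho|<1$. In Lemma 3 with $n=2$, choose
$$\sigma_{2+lp+j}=(\operatorname{sign}\rho)^l\,\omega_j,\qquad l\ge0,\quad j=1,\dots,p.$$
This defines one signal $f$, with arbitrary initial values, and one infinite sequence (12). Weak consistency gives $y_k(\mathbf m_k)=f'(k)$ for all $k\ge2$.

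For even $M$, put $k=2+(M+1)p$ and define
$$u(t)=\rho^Mq'(0)(t-2)\quad(0\le t\le2),$$
$$u(2+lp+t)=\rho^{M-l}q(t)\quad(0\le t\le p,\ \ 0\le l\le M).$$
The pieces join with continuous derivative. For $j\ge3$, one has $\sigma_ju''\in[-2,0]$ on $(j-1,j)$ and $\sigma_ju(j)\in[0,2N]$. Therefore $g=f+u$ is a signal. It explains the vector $\tilde{\mathbf m}$ obtained from $\mathbf m_k$ by adding $u(0)$ and $u(1)$ to the first two samples.

Now $\|\tilde{\mathbf m}-\mathbf m_k\|\le2D|\rho|^M$, whereas $|g'(k)-f'(k)|=D$. Hence
$$E_k\ge|y_k(\tilde{\mathbf m})-g'(k)|\ge D-|y_k(\tilde{\mathbf m})-y_k(\mathbf m_k)| .$$
By robustness, the last term tends to zero as $M\to\infty$. Lemma 4 completes the proof. ∎

### D. The lower bound on the gain

*Proof of Theorem 1c).* Fix $\varepsilon\in(1/8,1/4)$. We first find $k$ and numbers $D_j$, $x_j\in[-\varepsilon,\varepsilon]$ and $\theta_j\in[0,1]$ with $D_2=0$, $D_k=1+2\varepsilon$ and
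$$D_{j-1}+D_j=2\theta_j,\qquad x_{j-1}+x_j=D_j-\theta_j^2,\qquad j=3,\dots,k. \tag{13}$$

Work backward from $D_k=1+2\varepsilon$ and $x_k=\varepsilon$. As long as $D_j-D_j^2/4>2\varepsilon$, take $\theta_j=\sqrt{D_j-2\varepsilon}$. Then $x_{j-1}=\varepsilon$, $D_{j-1}>0$, and
$$D_j-D_{j-1}=2(\theta_j^2-\theta_j+2\varepsilon)\ge4\varepsilon-\tfrac12>0 .$$
After finitely many steps, therefore, $D_j-D_j^2/4\le2\varepsilon$. At that point take $\theta_j=D_j/2$, which gives $D_{j-1}=0$ and $|x_{j-1}|\le\varepsilon$. Choose $k$ so that this last index $j-1$ equals $2$.

Let $e=x_2$ on $[0,2]$. For $j\ge3$, continue $e$ with $e''=2(-1)^j$ on $(j-1,j-1+\theta_j)$ and $e''=0$ on the rest of $(j-1,j)$. By (13),
$$e(j)=(-1)^jx_j,\qquad e'(j)=(-1)^jD_j,\qquad j\ge2 .$$

Take $f$ and $\mathbf m$ from Lemma 3 with $n=2$ and $\sigma_j=(-1)^j$ for $j\ge2$. Then $\mathcal F_k(\mathbf m)=\{f'(k)\}$. The function $g=f-e$ is a signal, and it explains
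$$\tilde m_j=g(j)-(-1)^jN .$$
Moreover, $\|\mathbf m-\tilde{\mathbf m}\|\le\varepsilon+2N$.

Let $g+w$ be any signal explaining $\tilde{\mathbf m}$, so that $(-1)^jw(j)\le0$. We claim that $(-1)^jw'(j)\le0$ for $j\ge2$. For $j=2$, this follows from concavity of $w$ on $[1,2]$. For the induction step take $j$ even, the odd case being symmetric. On $(j-1,j)$, $g''$ is first $-1$ and then $1$, so $w'$ is unimodal, with $w'(j-1)\ge0$. If $w'(j)>0$, then $w(j)>w(j-1)\ge0$, which is a contradiction.

Every $v\in\mathcal F_k(\tilde{\mathbf m})$ thus satisfies $(-1)^k(f'(k)-v)\ge1+2\varepsilon$. The gain of a consistent differentiator is therefore at least $(1+2\varepsilon)/(\varepsilon+2N)$. Letting $\varepsilon\to1/8$ gives $10/(1+16N)$. ∎

## V. Proof of Theorem 2

In Section IV-D, the two intervals separate only under a perturbation that is renewed at every step and exceeds a threshold. For $n\ge3$, the analogous construction grows without any renewed perturbation.

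By scaling time and amplitude, assume $L=1$, with $T=1$ if $N=0$ and $T=1/2$ if $N>0$.

### A. A growing perturbation

**Lemma 5.** *Let $a<b$, $w^{(n)}\le0$ on $(a,b)$, and $w^{(l)}(a)\ge0$ for $0\le l<n$. Then each of these derivatives is unimodal on $[a,b]$. If $w(b)\le0$, then $w^{(l)}(b)\le0$ for $0\le l<n$.*

*Proof.* The function $w^{(n-1)}$ is nonincreasing. A unimodal function with nonnegative initial value is first nonnegative and then nonpositive, so its primitives are unimodal. This proves the first assertion by downward induction.

If $w^{(l)}(b)>0$ for some $l\ge1$, unimodality gives $w^{(l)}\ge0$ on $[a,b]$, and hence $w^{(l-1)}(b)>0$. Repeating this step leads to $w(b)>0$. ∎

Let $R=1/n!$ if $N=0$, and $R=\min\{1/n!,2N\}$ otherwise. Define
$$P_x(t)=\sum_{l=1}^{n-1}\frac{x_lt^l}{l!},\qquad B=\{x\in\mathbb R_{\ge0}^{n-1}:P_x(1)\le R\}.$$
For $x\in B$ there is a unique $\delta=\delta(x)\in[0,1/2)$, continuous in $x$, such that
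$$u_x(t)=P_x(t)-\frac2{n!}\big(t^n-(t-\delta)_+^n\big)$$
vanishes at $t=1$. By Lemma 5, $u_x$ is unimodal on $[0,1]$, so $0\le u_x\le R$ there. Define the continuous map
$$\Phi(x)=-\big(u_x'(1),\dots,u_x^{(n-1)}(1)\big),\qquad x\in B,$$
and note that $\Phi(0)=0$.

**Lemma 6.** *Let $n\ge3$. There is $c>0$ such that every orbit $x^{j+1}=\Phi(x^j)$ with $x^0\in B\setminus\{0\}$ leaves $B$, and all components of its first point outside $B$ are at least $c$.*

*Proof.* Let $x\in B\setminus\{0\}$ and $u=u_x$. Since $u$ is positive just after $0$ and $u(1)=0$, $u'$ takes a negative value. The derivatives of order below $n$ all start nonnegative, so the same holds successively for $u'',\dots,u^{(n-1)}$. By unimodality, they are all negative at $1$. Thus every component of $\Phi(x)$ is positive.

Next we show that $\Phi_1(x)>x_1$. For every real $a$, integration by parts gives
$$\int_0^1(t-a)u''(t)\,dt=ax_1-(1-a)\Phi_1(x). \tag{14}$$
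Because $n\ge3$, $u''$ is continuous and unimodal, with $u''(0)\ge0>u''(1)$. Let $z$ be its last zero in $[0,1]$. Then $u''\ge0$ on $[0,z]$, while $u''$ is negative and nonincreasing on $(z,1]$.

If $z\ge1/2$, the left side of (14) is negative for $a=z$. If $z<1/2$, take $a=1/2$ and write the left side as
$$\int_0^1\big(t-\tfrac12\big)\big(u''(t)-u''(\tfrac12)\big)\,dt .$$
The integrand is nonpositive, and it is negative near $0$. In both cases, (14) gives $\Phi_1(x)>x_1$.

Suppose that an orbit stayed in $B$. From its first step on, it would lie in the compact set $\{x\in B:x_1\ge\Phi_1(x^0)\}$, on which $\Phi_1(x)-x_1$ has a positive minimum. Its first component would then be unbounded, which is impossible in $B$.

The last point of the orbit in $B$ belongs to $\{x\in B:P_{\Phi(x)}(1)\ge R\}$. This compact set does not contain $0$ and does not depend on $x^0$. Let $c$ be the minimum of the components of $\Phi$ over it. ∎

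### B. Separation of the possible values

Fix $0<\gamma\le R$. Let $x^0=(\gamma,0,\dots,0)$, let $x^M$ be the first point of its orbit outside $B$, and put $J=n+M$. Take $f$ as in Lemma 3, with $\sigma_j=(-1)^{j-n}$ for $j\ge n$. Define
$$u(t)=\gamma(n-t)\quad(0\le t\le n),$$
$$u(j-1+t)=\sigma_j\,u_{x^{j-n-1}}(t)\quad(0\le t\le1,\ \ n<j\le J).$$
By the definition of $\Phi$, the pieces join with $n-1$ continuous derivatives.

Let $g=f+u$. On $(0,n)$, $g^{(n)}=1$. On $(j-1,j)$ with $j>n$, $g^{(n)}$ equals $-\sigma_j$ for a time $\delta_j<1/2$, and $\sigma_j$ afterward. So $g$ is a signal, and Lemma 6 gives
$$\sigma_J\big(g^{(i)}(J)-f^{(i)}(J)\big)=-x_i^M\le-c. \tag{15}$$

Index the measurements by their sampling instants. At integers, define $m(j)$ by (12). If $N>0$, define also
$$m(j-\tfrac12)=\begin{cases}f(j-\frac12), & 1\le j\le n,\\ g(j-\frac12)-\sigma_jN, & n<j\le J.\end{cases}$$
The signal $f$ explains these measurements because $R\le2N$ when $N>0$. By Lemma 3, no other signal on $[0,J]$ does.

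Let $\tilde m(t)=m(t)+u(t)$ for $t<n$, and $\tilde m(t)=m(t)$ for $t\ge n$. Then $\|\tilde{\mathbf m}-\mathbf m\|=n\gamma$. Since $u$ vanishes at the integers $j\ge n$, $g$ explains $\tilde{\mathbf m}$.

Let $g+w$ be any signal explaining $\tilde{\mathbf m}$. We claim that
$$\sigma_jw^{(l)}(j)\le0,\qquad 0\le l<n,\quad n\le j\le J. \tag{16}$$
Lemma 3, applied to $g$ on $[0,n]$, gives $w=0$ there. This proves (16) for $j=n$.

For the induction step take $\sigma_j=1$, the other case being symmetric. All $w^{(l)}$ with $l<n$ are nonnegative at $j-1$. They remain so up to $j-1+\delta_j$, because $w^{(n)}\ge0$ until then. From there to $j$, $w^{(n)}\le0$. The measurements force $w(b)\le0$, where $b=j-\frac12$ if $N>0$ and $b=j$ if $N=0$. By Lemma 5, all $w^{(l)}(b)$ with $l<n$ are nonpositive, and they remain so up to $j$. This proves (16).

By (15) and (16), the sets of possible values of the $i$-th derivative at time $J$, for $\mathbf m$ and for $\tilde{\mathbf m}$, are at distance at least $c$.

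### C. A single measurement sequence

The preceding construction prescribes only $f^{(n)}$, and it works for any initial values of $f$. It can therefore be carried out on consecutive time intervals with parameters $\gamma_1,\gamma_2,\ldots\to0$. Separate these intervals by pauses of unit length, on which $f^{(n)}=0$ and any interior sample is free of noise. This defines one signal and one infinite measurement sequence.

To perturb the $l$-th interval, $l\ge2$, place the time origin at its beginning. Keep $u=0$ for $t\le-1$. On the pause $[-1,0]$ take $u=\gamma_l\chi$, where $\chi$ is a fixed smooth function equal to $0$ near $-1$ and to $n-t$ near $0$. Add $u$ to any interior sample of the pause, and then proceed as in Section V-B.

For large $l$, the function $f+u$ is a signal, and it explains the perturbed measurements. The size of the perturbation tends to zero as $l\to\infty$. The earlier samples can only shrink the two sets of possible values, so their distance at the end of the $l$-th interval is still at least $c$. This proves Theorem 2. ∎

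## VI. Comparisons

This section returns to the bound (1) and compares (5) with the differentiator of [1] and with the exact midpoint.

### A. Linear programming differentiator

For $L=T=1$, the differentiator of [1] computes the minimum $\underline v_k(\mathbf m)$ and the maximum $\overline v_k(\mathbf m)$ of $v_k$ over all $f_0,\dots,f_k,v_0,\dots,v_k$ satisfying
$$|f_{j-1}-f_j+v_j|\le\tfrac12,\qquad|v_j-v_{j-1}|\le1,\qquad|f_j-m_j|\le N, \tag{17}$$
and returns their mean. On $\mathcal M_k$ one has $\overline v_k-\underline v_k\le2\bar h_k$, by [1, Theorem 1] for $N>0$ and directly from (17) for $N=0$.

**Proposition 1.** *For all $L,T>0$ and $N\ge0$, the estimate of [1] based on $k+1$ samples has Lipschitz constant at most $8\bar h_k/(LT^2)$ on $\mathcal M_k$. Hence that differentiator is robust, with a window of any length or with all past samples.*

*Proof.* Let $L=T=1$, $\mathbf m,\tilde{\mathbf m}\in\mathcal M_k$ and $\varepsilon=\|\mathbf m-\tilde{\mathbf m}\|$. If $f$ explains $\mathbf m$, set
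$$f_j=f(j),\qquad v_j=f(j)-f(j-1)\quad(j\ge1),\qquad v_0=v_1 .$$
This is a feasible point $\mathbf x^0$ of (17) at which the left side of the first constraint is zero for every $j$.

Take a maximizer for $\tilde{\mathbf m}$ and add $m_j-\tilde m_j$ to each of its entries $f_j$. The resulting point $\mathbf x$ satisfies (17) for $\mathbf m$, with $\frac12$ replaced by $\frac12+2\varepsilon$. Therefore $(\mathbf x+4\varepsilon\mathbf x^0)/(1+4\varepsilon)$ is feasible for $\mathbf m$, and
$$\overline v_k(\tilde{\mathbf m})-\overline v_k(\mathbf m)\le4\varepsilon\big(\overline v_k(\mathbf m)-\underline v_k(\mathbf m)\big)\le8\bar h_k\varepsilon .$$
Exchanging the vectors and changing signs bounds the variation of both endpoints, and hence of their mean. Robustness follows from $\bar h_k\le\bar h_1$. ∎

With a window of at least $K+1$ samples, this differentiator is optimal and robust. By Theorem 1, it is then not weakly consistent for any parameter values. Any modification that makes it weakly consistent must give up optimality or robustness.

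### B. Example

Let $L=T=1$, $N=0$ and $\mathbf m=(1-\varepsilon,0,\dots,0)$ with $0\le\varepsilon\le1$. The first three samples restrict $f'(1)$ to $[-\frac12,-\frac12+\varepsilon]$.

Between two zero samples, an initial slope $-\frac12+a$ with $0\le a\le1$ allows final slopes down to $\frac12-(2\sqrt a-a)$. This extreme is reached with $f''=1$, followed by $f''=-1$ for a time $\sqrt a$. The final slope never exceeds $\frac12$. Hence, for $k\ge2$,
$$(-1)^k\mathcal F_k(\mathbf m)=\big[\tfrac12-W_k,\ \tfrac12\big],\qquad W_k=2\sqrt{W_{k-1}}-W_{k-1},\qquad W_1=\varepsilon .$$
The table lists the resulting estimates, multiplied by $(-1)^k$ and rounded.

| $k$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| Exact midpoint, $\varepsilon=0$ | 0.500 | 0.500 | 0.500 | 0.500 | 0.500 | 0.500 |
| Exact midpoint, $\varepsilon=10^{-16}$ | 0.500 | 0.500 | 0.483 | 0.334 | 0.090 | 0.004 |
| Linear program [1], both cases | 0 | 0 | 0 | 0 | 0 | 0 |
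| Differentiator (5), both cases | 0.500 | 0.500 | 0.500 | 0.500 | 0.500 | 0.500 |

Each of the three differentiators lacks a different property. The exact midpoint changes by almost $\bar h=1/2$ within seven steps when one sample changes by $10^{-16}$. The linear program returns $0$ even when the derivative is known to be $\pm1/2$. The estimate (5) is always a possible value and changes by at most $10^{-15}$, but its error in the perturbed case can approach $H=1$.

## VII. Conclusion

For sampled signals with bounded noise and bounded second derivative, consistency, robustness and optimal worst-case accuracy were shown to be attainable in pairs but not together. The best accuracy of consistent robust differentiators is (6), and it is achieved with gain at most $10/T$. When the bounded derivative has order three or higher, consistency excludes robustness altogether.

The differentiator (5) establishes what is achievable, but no efficient way of evaluating (4) is provided here. The least gain of a consistent differentiator for a given $N>0$ also remains undetermined between the bounds of Theorem 1b) and c).

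## Appendix

To prove Theorem 1d), let $L=T=1$. Since $2\sqrt{6N}\le1+6N$, both cases of (6) give
$$H\le\min_{\ell\in\mathbb N}(\ell+2N/\ell)\le2\bar h .$$

For the lower bound, minimality of $K$ gives $|K^2-4N|\le K$, and so
$$\bar h^2=4N+\Big(\frac K2-\frac{2N}K\Big)^2\le4N+\frac14 .$$
If $N\ge1/2$, then $H^2\ge8N\ge\frac{16}9\big(4N+\frac14\big)\ge\frac{16}9\bar h^2$.

If $N\le1/2$, then $\bar h=\frac12+2N$. The inequality $H\ge\frac43\bar h$ follows from $H\ge1$ for $N\le1/8$, from $H\ge\sqrt3-\frac12>\frac{10}9$ for $1/8\le N\le1/6$, and from $H=1+2N$ for $1/6\le N\le1/2$. ∎
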